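\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LA}{\left\langle}
\newcommand{\RA}{\right\rangle}
\newcommand{\dw}{\bar W}
\newcommand{\dbb}{B^{\dagger}B}

\begin{document}

\begin{flushright}
Claude. Autonomous unpublished manuscript
\end{flushright}

\begin{center}
\vspace{18pt}
{\large\bf A supersymmetric matrix model and plane forests}

\vspace{24pt}
{\bf Abstract}
\end{center}

\noindent
We give a short proof of the large $N$ solution, due to Ambj\o rn, Makeenko
and Zarembo, of the supersymmetric matrix model of branched polymers. The
potential is arbitrary, and averages are understood as formal power series in
its couplings. When one of the two families of index loops is drawn as
vertices, the surviving diagrams are forests, and two elementary
decompositions give the resolvent. No Schwinger--Dyson equation, Ward identity
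or factorisation property is used.

\section{Introduction}

Matrix integrals serve both as models of complicated spectra \cite{mehta} and
as generating functions for graphs drawn on surfaces \cite{thooft,bipz}. The
resolvent connects the two uses. Its discontinuity is the density of
eigenvalues, and its expansion at infinity counts, for large matrices, planar
graphs with a distinguished vertex. Anticommuting variables make it possible to
cancel unwanted index loops, a device familiar from disordered systems
\cite{efetov} and applied to the counting of meanders in \cite{meander}.

Ambj\o rn, Makeenko and Zarembo \cite{amz} found that this cancellation can
reduce a sum over surfaces to a sum over {\it branched polymers}, that is,
trees weighted according to the degrees of their vertices. Their model is
\begin{equation}\label{z}
Z=\int dW\,d\dw\;e^{-\frac{N}{\alpha}\tr V(\dw W)},\qquad
V(x)=x-\sum_{k\geq2}\frac{g_k}{k}\,x^k ,
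\end{equation}
where $\alpha>0$ and $\dw W=\dbb+\bar FF$. Here $B$ is a complex $N\times N$
matrix, while $F$ and $\bar F$ are $N\times N$ matrices of independent
Grassmann variables. The measure is normalised so that the Gaussian integral
is~$1$. For polymer weights $g_k>0$ the integral diverges, and as usual we
define $Z$ and all averages by their expansions in the $g_k$. Limits are taken
coefficient by coefficient. The object to be computed is
\begin{equation}\label{res}
G(\lambda)=\sum_{n\geq0}\frac{G_n}{\lambda^{n+1}},\qquad
G_n=\lim_{N\to\infty}\LA\frac1N\tr(\dbb)^n\RA ,
\end{equation}
and the main result of \cite{amz} is the following.

\medskip\noindent
{\bf Theorem.} {\it For arbitrary $V$ of the form \eqref{z}, the following
hold as formal power series in the $g_k$ and $1/\lambda$. For every $N$ one
has $Z=1$, and every non-empty product of traces $\tr(\dw W)^k$, $k\geq1$, has
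zero average. The limits \eqref{res} exist, and
\begin{equation}\label{main}
G(\lambda)=\frac{1}{\lambda-x},\qquad\mbox{where}\qquad
xV'(x)=\frac{\alpha\lambda}{\lambda-x}.
\end{equation}
In particular $(\lambda G-1)\,V'(\lambda-1/G)=\alpha\lambda G^2$ and
$G_1V'(G_1)=\alpha$.}

\medskip
The derivation in \cite{amz} couples a Schwinger--Dyson equation to a
supersymmetry Ward identity. It factorises both at large $N$, solves for a
mixed resolvent in two variables, and eliminates that function by a double
contour integral. The later accounts known to us \cite{makeenko,ss} rely on
the same method. A combinatorial argument is also given in \cite{amz}, but
only for $G_1$, and it starts from the cactus shape of the diagrams.

The proof below uses only Wick's theorem and the genus expansion, which are
already needed to justify factorisation in perturbation theory. The idea is to
draw the diagrams so that their faces are exactly the loops on which bosons
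and fermions cancel. Every face must then touch the observable. On the sphere
this says that the rest of the diagram has no cycle.

The individual tools are not new. The encoding of two permutations by a
bipartite map is due to Walsh \cite{walsh}. Index loops become vertices in the
intermediate field representation of the quartic complex matrix model
\cite{riv,gk}, and bicoloured trees describe the Gaussian rectangular model
\cite{df}. Our decomposition of a forest is the familiar relation between full
and connected planar functions \cite{bipz,cvit}, or between moments and free
cumulants \cite{speicher}. Our decomposition of a tree is that of
\cite[sec.~4]{amz} with one extra term. What we add is the observation that
the diagrams of {\em all} the $G_n$ are forests, so that these tools solve the
model.

Section 2 contains the whole proof of the theorem. The later sections recover
further formulas of \cite{amz}: the scaling limit for a real polynomial
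potential in section 3, the cactus diagrams and the mixed resolvent in
section 4, and the equation for the Ising model in section 5. Section 6
comments on the scope of the method.

\section{Feynman diagrams and plane forests}\label{proof}

\paragraph{Wick's theorem.}
Stack $B$ and $F$ into a $2N\times N$ matrix $W_{ai}$. Call $i$ the colour and
$a$ the flavour, so that there are $N$ bosonic and $N$ fermionic flavours. For
both kinds
\begin{equation}\label{prop}
\LA W_{ai}\dw_{i'a'}\RA_{\rm Gauss}=\frac{\alpha}{N}\,\delta_{aa'}\delta_{ii'} .
\end{equation}
A product of traces with $E$ factors $\dw W$ or $\dbb$ in all is the sum over
indices of
\[
\prod_{e=1}^{E}\dw_{i_ea_e}W_{a_ei_{\sigma(e)}} .
\]
The permutation $\sigma$ sends each factor to the next one in its trace, and
$a_e$ is restricted to bosonic values if the factor is $\dbb$. A Wick
contraction is a permutation $\pi$, pairing the $W$ of factor $e$ with the
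$\dw$ of factor $\pi(e)$. It imposes $a_e=a_{\pi(e)}$ and
$i_{\sigma(e)}=i_{\pi(e)}$. Thus flavours are constant on the cycles of $\pi$,
and colours on the cycles of $\rho=\pi\sigma^{-1}$.

Each cycle of $\rho$ gives a factor $N$. A cycle of $\pi$ with a fermionic
flavour carries a minus sign: when its factors are written consecutively, only
the outermost pair is in the order opposite to \eqref{prop}. Hence
\begin{equation}\label{cancel}
\mbox{a cycle of $\pi$ gives}\quad
\begin{cases}
N&\mbox{if it contains a factor $\dbb$,}\\
N-N=0&\mbox{otherwise.}
\end{cases}
\end{equation}
If there is no factor $\dbb$, every contraction vanishes. Expanding in the
$g_k$, we get $Z=1$ and the vanishing of the supersymmetric correlators.

Now take $n\geq1$. The average in \eqref{res} is the sum, over $v\geq0$ and
$k_1,\dots,k_v\geq2$, of the Gaussian averages of
\begin{equation}\label{term}
\frac1N\tr(\dbb)^n\;\frac{1}{v!}\prod_{s=1}^{v}
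\frac{Ng_{k_s}}{\alpha k_s}\tr(\dw W)^{k_s}.
\end{equation}
Draw a white vertex for each cycle of $\sigma$ and a black vertex for each
cycle of $\rho$. Let an edge $e$ join the two cycles containing $e$, and order
the edges around each vertex as in its cycle. This defines a ribbon graph
$\Gamma$. Its {\em root} $o$ is the white vertex of $\tr(\dbb)^n$, with the
first edge marked. Walking around a face, we turn from $e$ to $\sigma(e)$ at a
white vertex and then to $\rho\sigma(e)=\pi(e)$ at a black one. So the faces
are the cycles of $\pi$, and by \eqref{cancel}
\begin{equation}\label{rule}
\mbox{\it $\Gamma$ contributes if and only if each of its faces touches $o$.}
\end{equation}
In particular $\Gamma$ is connected. If it has $c$ black vertices, $f$ faces
and genus $h$, its power of $N$ is $N^{-1+v-E+c+f}=N^{-2h}$ by Euler's
formula.

A connected ribbon graph with a marked, oriented edge has no symmetries. Each
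rooted graph therefore arises $v!\prod_sk_s$ times, once for each way of
numbering the other white vertices and choosing a first edge at each. This
cancels the numerical denominators in \eqref{term}. At each order in the
couplings there are finitely many graphs, since $E=n+\sum_sk_s$. Thus $G_n$
exists and is the sum over the {\em planar} graphs obeying \eqref{rule} with a
root of degree $n$. The weights are $\alpha$ per edge and $g_k/\alpha$ per
white vertex of degree $k$ other than $o$.

\paragraph{The diagrams are forests.}
{\it For a connected graph on the sphere, every face touches $o$ if and only
if deleting $o$ leaves a forest.} Indeed, a cycle avoiding $o$ has a side not
containing $o$, and the faces on that side do not touch $o$. Conversely, the
boundary of a face not touching $o$ survives the deletion and separates that
face from $o$, whereas a forest does not separate the sphere.

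Cut out a small disc around $o$ and draw what remains as the upper half-plane.
The edges at $o$ become {\em legs}, which run from black vertices to the real
axis; we place the marked one leftmost (fig.~\ref{forest}). Then $\lambda G$
is the sum over all non-crossing forests of bicoloured trees, each tree having
at least one leg, with an extra weight $1/\lambda$ per leg. The empty forest
accounts for $G_0=1$.

\begin{figure}[tb]
\centering
\unitlength=1mm
\begin{picture}(112,44)(0,-1)
\thicklines
\put(0,0){\line(1,0){112}}
\thinlines
\put(10,0){\line(0,1){20}}
\put(10,20){\circle*{2.5}}
\put(10,20){\line(2,1){18.7}}
\put(30,30){\circle{3}}
\put(30,31.5){\line(0,1){8.5}}
\put(30,40){\circle*{2.5}}
\put(31.3,29.35){\line(2,-1){18.7}}
\put(50,20){\circle*{2.5}}
\put(40,0){\line(1,2){10}}
\put(50,20){\line(1,-1){20}}
\put(25,0){\line(0,1){10}}
\put(25,10){\circle*{2.5}}
\put(85,0){\line(0,1){10}}
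\put(85,10){\circle*{2.5}}
\put(85,10){\line(2,1){8.7}}
\put(95,15){\circle{3}}
\put(96.3,15.65){\line(2,1){8.7}}
\put(105,20){\circle*{2.5}}
\end{picture}
\caption{A forest contributing $\alpha^8g_2g_3$ to $G_5$. The axis represents
the root. The first tree has three legs, and to the right of each stands a
forest (the second of these is empty).}
\label{forest}
\end{figure}

\paragraph{Counting the forests.}
Let $T(y)$ be the sum over single plane trees with a marked leg, with the same
edge and vertex weights and an extra weight $y$ for each unmarked leg.

In a non-empty forest, take the tree containing the leftmost leg. If it has
$j$ legs, it cuts the half-plane into $j$ regions, one to the right of each
leg, and each region holds an arbitrary forest. A leg together with its region
has extra weight $\lambda^{-1}\cdot\lambda G=G$. Therefore
\begin{equation}\label{one}
\lambda G=1+G\,T(G).
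\end{equation}

In a single tree, the marked leg ends at a black vertex with $d\geq0$ further
edges, in a definite order. Each is either a leg, or leads to a white vertex
of some degree $k$ whose other $k-1$ edges act as the marked legs of new
trees. Therefore
\begin{equation}\label{two}
T=\alpha\sum_{d\geq0}\Bigl(\alpha y+\sum_{k\geq2}g_kT^{k-1}\Bigr)^d
 =\frac{\alpha}{V'(T)-\alpha y}.
\end{equation}

Put $x=T(G)$, which is well defined since $G=O(1/\lambda)$. Then \eqref{one}
says that $G=1/(\lambda-x)$, and \eqref{two} says that
$xV'(x)=\alpha(1+Gx)=\alpha\lambda G$. These are the equations \eqref{main}.
The last two identities of the theorem follow from $\lambda G-1=Gx$ and its
consequence $x|_{1/\lambda=0}=G_1$. This completes the proof.

Written as $x=\alpha/(1-x/\lambda)+\sum_kg_kx^k$, the equation for $x$
determines the series uniquely by iteration, so no branch has to be selected.

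\section{Behaviour near a critical point}

The scaling limit follows from \eqref{main} by the expansion made in
\cite{amz}, which we include for completeness. Let $V$ be a real polynomial
and put $\phi(x)=xV'(x)$. Suppose that $\phi'$ has a positive zero, and let
$G_c$ be the first one. Then
\[
\phi(x)=\alpha_c-b\,(G_c-x)^m+O\bigl((G_c-x)^{m+1}\bigr),\qquad
b>0,\quad m\geq2 .
\]
By the implicit function theorem our series converge for small $\alpha$ and
large $\lambda$. They continue along $0<\alpha<\alpha_c$ as the solution of
\eqref{main} which is analytic at $\lambda=\infty$ and has
$x(\infty)=G_1\in(0,G_c)$. Set
\[
\delta=\alpha_c-\alpha,\qquad x=G_c-(\delta/b)^{1/m}u,\qquad
\lambda=\alpha_cG_c\,p/\delta .
\]
Dividing the equation $\phi(x)-\alpha=\alpha x/(\lambda-x)$ by $\delta$ gives
\[
u^m=1-1/p+O(\delta^{1/m}).
\]
For $p\notin[0,1]$ the limiting equation has simple roots, and our solution
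tends to the root which equals $1$ at $p=\infty$. Hence
$u=(1-1/p)^{1/m}+O(\delta^{1/m})$, uniformly when $p$ stays a fixed distance
from $[0,1]$.

At $p=\infty$ this gives $G_c-G_1\sim(\delta/b)^{1/m}$. The susceptibility
$\partial G_1/\partial\alpha=1/\phi'(G_1)$ therefore diverges with the
branched polymer exponent $\gamma=1-1/m$ \cite{multicr}. For fixed
$p\notin[0,1]$, the expansion $\lambda G=1+x/\lambda+O(\lambda^{-2})$ gives
\begin{equation}\label{scal}
\lambda G=1+\frac{G_c}{\lambda}
-\frac{\delta^{1+1/m}}{\alpha_cG_c\,b^{1/m}}\;
\frac1p\Bigl(1-\frac1p\Bigr)^{1/m}+O(\delta^{1+2/m}).
\end{equation}
This is the scaling form of \cite{amz}. Its cut is the interval
$0\leq\lambda\leq\alpha_cG_c/\delta$, which fills the positive axis as
$\alpha\to\alpha_c$.

\section{Cacti and higher correlators}

For $n=1$ there is only one leg, so the forest is a single tree: the diagram
is itself a branched polymer. Inflating each black vertex back into its colour
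loop gives the cactus diagrams of \cite{amz}, and \eqref{two} at $y=0$ is the
combinatorial equation found there.

All higher moments can be written in terms of $G_1=G_1(\alpha)$. Put
$t=\alpha\lambda G$. Since $xV'(x)=t$, we have $x=G_1(t)$, and \eqref{one}
becomes $t=\alpha+\lambda^{-1}tG_1(t)$. Lagrange's inversion formula gives
\begin{equation}
G_n=\frac{1}{\alpha\,n!}\,\frac{\partial^{\,n-1}}{\partial\alpha^{n-1}}
\bigl(\alpha G_1\bigr)^n,\qquad n\geq1 .
\end{equation}

The mixed resolvent of \cite{amz}, which we did not need, can also be read off
from the forests. Consider $\frac1N\tr(\dw W)^k(\dbb)^n$ with $n\geq1$. The
factor $e$ occupies the white corner between the edges $e$ and $\sigma(e)$,
and \eqref{cancel} requires each face to contain one of the $n$ corners
$\dbb$. Split the root into two vertices, joined by a new edge of weight $1$,
so that $o$ keeps exactly these $n$ corners. The condition is then again
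\eqref{rule}. We obtain forests whose leftmost leg is the new edge, and it
ends at a vertex carrying $k+1$ trees. Their sum over $n\geq1$, with weight
$\lambda^{-n}$, is $Gx^{k+1}$. The terms with $n=0$ vanish unless $k=0$, so
\begin{equation}
\lim_{N\to\infty}\LA\frac1N\tr\frac{1}{\nu-\dw W}\,\frac{1}{\lambda-\dbb}\RA
=\frac1\lambda\Bigl(\frac1\nu+\frac{Gx}{\nu-x}\Bigr).
\end{equation}

\section{Ising spins on the trees}

The Ising model of \cite{amz} has two superfields $W^s$, $s=\pm$. The
interaction factor is
$\exp\bigl[\frac N2\sum_sg_s\tr(\dw^sW^s)^2\bigr]$, and $\alpha$ in
\eqref{prop} is replaced by the matrix $D_{ss'}=e^{\beta ss'}$. Since $D$ is
the same for bosons and fermions, \eqref{cancel} still holds. As a formal
series in $g_\pm$, the matrix
\[
{\cal D}_{ss'}=\lim_{N\to\infty}\LA\frac1N\tr B^{s\dagger}B^{s'}\RA
\]
is therefore a sum over trees with one leg. Each white vertex has degree two
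and carries a spin, and each corner of a black vertex carries a
propagator~$D$. The decomposition \eqref{two} becomes
\begin{equation}
{\cal D}=D\sum_{d\geq0}(\Sigma D)^d,\qquad
\Sigma={\rm diag}\,\bigl(g_+{\cal D}_{++},\;g_-{\cal D}_{--}\bigr).
\end{equation}
For $g_+=g_-=g$, spin reversal gives $\Sigma={\cal G}\,{\bf 1}$ with
${\cal G}=\frac g2({\cal D}_{++}+{\cal D}_{--})$. Then
${\cal D}=({\bf 1}-{\cal G}D)^{-1}D$. The eigenvalues of $D$ are
$e^\beta\pm e^{-\beta}$, and taking the trace gives the cubic equation of
\cite{amz},
\begin{equation}
2\sinh2\beta\;{\cal G}^3-2e^{\beta}{\cal G}^2
+(2g\sinh2\beta+1)\,{\cal G}-ge^{\beta}=0 .
\end{equation}

\section{Discussion}

Supersymmetry entered the proof only through $N-N=0$, and the large $N$ limit
only through the topology of the sphere. The two equations of the solution
express that a forest is a tree with forests beside its legs, and that a tree
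is a vertex with trees attached. The variable $x$, which appears in \cite{amz}
as a convenient parametrisation, is the generating function of these dressed
trees. In the language of free probability, \eqref{one} says that $T$ is the
$R$-transform of $\dbb$.

The argument concerns the expansion in the couplings, to all orders, and its
analytic continuation. For potentials with a convergent integral it makes no
claim about the large $N$ limit beyond perturbation theory, where the
derivation of \cite{amz} also rests on an assumption, that of factorisation.
The rule \eqref{rule} is exact at finite $N$. On a surface of higher genus,
however, a cycle need not separate, so the $1/N$ corrections involve more than
forests.

\begin{thebibliography}{99}

\bibitem{mehta} M.L. Mehta, {\it Random Matrices}, 2nd edition
(Academic Press, 1991).

\bibitem{thooft} G. 't Hooft, Nucl.\ Phys. B72 (1974) 461.

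\bibitem{bipz} E. Br\'ezin, C. Itzykson, G. Parisi and J.-B. Zuber,
Commun.\ Math.\ Phys. 59 (1978) 35.

\bibitem{efetov} K.B. Efetov, Adv.\ Phys. 32 (1983) 53.

\bibitem{meander} Y. Makeenko and I. Chepelev,
{\it Supersymmetric matrix models and the meander problem}, hep-th/9601139.

\bibitem{amz} J. Ambj\o rn, Y. Makeenko and K. Zarembo,
{\it Supersymmetric matrix models and branched polymers},
Nucl.\ Phys. B482 (1996) 660, cond-mat/9606041.

\bibitem{makeenko} Y. Makeenko,
{\it Applications of supersymmetric matrix models}, hep-th/9608172.

\bibitem{ss} G.W. Semenoff and R.J. Szabo,
{\it Fermionic matrix models}, hep-th/9605140, sec.~7.5.

\bibitem{walsh} T.R.S. Walsh, {\it Hypermaps versus bipartite maps},
J. Combin.\ Theory B18 (1975) 155.

\bibitem{riv} V. Rivasseau, {\it Constructive matrix theory},
JHEP 09 (2007) 008.

\bibitem{gk} R. Gurau and T. Krajewski,
{\it Analyticity results for the cumulants in a random matrix model},
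arXiv:1409.1705, sec.~3.

\bibitem{df} P. Di Francesco,
{\it Rectangular matrix models and combinatorics of colored graphs},
cond-mat/0208037, sec.~3.3.

\bibitem{cvit} P. Cvitanovi\'c, Phys.\ Lett. B99 (1981) 49.

\bibitem{speicher} R. Speicher, Math.\ Ann. 298 (1994) 611.

\bibitem{multicr} J. Ambj\o rn, B. Durhuus and T. J\'onsson,
Phys.\ Lett. B244 (1990) 403.

\end{thebibliography}
\end{document}
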